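# How Often Must Two Researchers Disagree? Sharp Bounds for Specification Tests Using Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Specification tests based on extreme learning machines (ELM) use random weights, so two researchers with the same data can reach opposite conclusions. The Wald ELM (WELM) test of Cho and White averages many hidden units, which appears to reduce this risk. We determine how far the risk can be reduced. In a linear regression with Gaussian errors, we consider chi-squared tests of $q$ moment conditions that are consistent uniformly on compact sets of alternatives. The moment functions are drawn independently of the data, from any law satisfying a boundedness condition. Our criterion is the large-sample probability of disagreement under the least favorable sequence of shrinking alternatives. For $q=1$ and level $\alpha\in[0.05,0.5)$, its infimum over these tests is exactly $(1-\alpha)/2$. As $q\to\infty$, the infimum is $(K_\alpha+o(1))q^{-1/4}$, with an explicit constant, $K_{0.05}\approx1.01$. In the associated white noise model, admitting arbitrary decision rules and finitely many additional nonrandom moments lowers the optimum only to $(1-\alpha+o(1))E|\log F_{q,q}|/\log n$.

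**Key Words** Extreme learning machines; Specification testing; Reproducibility; Lower bounds; Gaussian process.

## 1 Introduction

Random weights solve a real problem in specification testing. Finitely many fixed moment conditions cannot reveal every misspecification, whereas one randomly drawn hidden unit reveals any given misspecification with probability one (Bierens [5]; Stinchcombe and White [24]). The resulting statistic is also asymptotically chi-squared. The drawback is that the conclusion depends on the draw.

Cho and White [6] raise this objection against the tests of White [26] and Lee, White, and Granger [19]. Their WELM test averages $m$ random hidden units into one moment condition, and they suggest that disagreement between researchers is then less of a concern. Their theory lets $m\to\infty$ first. In that limit the test is nonrandom, and it misses a hyperplane of alternatives. This leaves open whether a finite $m$, a better weight distribution, or a few more moments can deliver a chi-squared null distribution, consistency, and agreement together.

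The goal of this study is to find the best that can be achieved. We test a linear regression with Gaussian errors at level $\alpha<1/2$. We admit any random moment functions that are independent of the data, satisfy a boundedness condition, and give a test that is consistent uniformly on compact sets of alternatives. Let $\rho_q(\alpha)$ be the infimum, over chi-squared tests with $q$ such moments, of the worst-case asymptotic probability that two researchers disagree. We prove

$$
\rho_1(\alpha)=\frac{1-\alpha}{2}\quad(\alpha\ge0.05),\qquad\qquad \rho_q(\alpha)=(K_\alpha+o(1))\,q^{-1/4}\quad(q\to\infty).
$$

Two researchers who toss fair coins disagree with probability $1/2$, and no randomized test does worse. At the 5% level, every admissible test with one degree of freedom has a worst case of at least $0.475$. This includes the WELM test for every fixed $m$. Adding moments helps very slowly: the leading term of the second formula falls to $0.05$ only at about $q=170{,}000$. We also show, in the white noise version of the problem, that abandoning the Wald statistic gains only a factor of order $\log n$, and we give the exact constant.

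These are worst-case statements. Under a fixed alternative both researchers eventually reject, so the unfavorable alternatives shrink with $n$. They need not be irregular. Up to a factor $1-q/D$, the lower bounds for chi-squared tests are attained within any prescribed $D$-dimensional space of alternatives.

The paper proceeds as follows. Section 2 defines the tests and reviews earlier work, and Section 3 explains the results informally. Section 4 states them, Section 5 applies them to the WELM test, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Data Generating Process (DGP) and Randomized Tests

We work with a simple DGP.

**Assumption A1 (DGP):** *$\{(X_t,\varepsilon_t)\}$ is IID. The vector $X_t\in\mathbb R^k$ is bounded, has first element one and infinite support, and $E[X_tX_t']$ is nonsingular. The error $\varepsilon_t\sim N(0,1)$ is independent of $X_t$, and*
$$
Y_t=X_t'\theta_*+h(X_t)+\varepsilon_t,\qquad h\in\mathbb H:=\{h:E[h(X_t)^2]<\infty,\ E[X_th(X_t)]=0\}.
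$$

The null hypothesis is $h=0$. The space $\mathbb H$ is a separable, infinite-dimensional Hilbert space with $\langle f,g\rangle:=E[f(X_t)g(X_t)]$ and norm $\|\cdot\|$. We write $\tilde g$ for the projection of $g$ on $\mathbb H$ and $|\cdot|$ for the Euclidean norm. Operations on vectors of functions are coordinatewise. Our lower bounds carry over to any model containing A1, such as a time-series model. The matching upper bounds are proved under A1.

**Assumption A2 (Random Moments):** *For each $n$, a seed $\omega$, independent of the data, measurably determines bounded functions $g_n=(g_{n1},\dots,g_{nq})'$ on the support of $X_t$. Their projections are almost surely linearly independent, and the orthonormalized vector $u_n:=\Gamma_n^{-1/2}\tilde g_n$, where $\Gamma_n$ is the Gram matrix of $\tilde g_n$, satisfies $\sup_x|u_n(x)|=O_{\mathbb P}(1)$.*

The law of $g_n$ may change with $n$, and $g_n$ need not be a neural network. Let $\widehat U_t$ and $\widehat g_t$ be the least squares residuals from regressing $Y_t$ and $g_n(X_t)$ on $X_t$, and let

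$$
\mathcal W_n:=n\,\bar s_n'\widehat\Omega_n^{+}\bar s_n,\qquad \bar s_n:=\frac1n\sum_{t=1}^n\widehat U_t\widehat g_t,\qquad \widehat\Omega_n:=\frac1n\sum_{t=1}^n\widehat U_t^2\,\widehat g_t\widehat g_t',
$$

where $+$ denotes the Moore–Penrose inverse. The test rejects when $\mathcal W_n>c$, the $1-\alpha$ quantile of $\chi^2_q$. Throughout, $0<\alpha<1/2$. For $q=1$ and $g_n(x)=m^{-1}\sum_{j\le m}\Psi(x'\delta_j)$, this is the WELM statistic $\widetilde{\mathcal W}_{n,m}$ of [6].

Let $p_n(h)$ be the rejection probability, taken over the data and the seed.

**Assumption A3 (Consistency):** *$p_n(h_n)\to1$ whenever $h_n\to h\neq0$ in $\mathbb H$.*

This is uniform consistency on compact subsets of $\mathbb H\setminus\{0\}$. When the law of $g_n$ does not depend on $n$, it is equivalent to ordinary consistency (Lemma A2).

Now let two researchers apply the test to the same data with independent seeds, and let $d_n(h)$ be the probability that exactly one of them rejects. Given the data, their decisions are IID, so $d_n(h)\le1/2$. We define

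$$
d^*:=\sup\Big\{\limsup_{n\to\infty}d_n(h_n):\|h_n\|\to0\Big\},\qquad \rho_q(\alpha):=\inf d^*,
$$

where the infimum is over all tests satisfying A2 and A3.

Our examples use hidden units of the usual kind.

**Assumption A4 (Hidden Units):** *$\Psi$ is real analytic on $\mathbb R$ and is not a polynomial, $\Delta\subset\mathbb R^k$ is compact with nonempty interior, and $\mathbb Q$ is an absolutely continuous probability measure on $\Delta$.*

Let $\psi_\delta$ be the projection of $x\mapsto\Psi(x'\delta)$ on $\mathbb H$. Under A1 and A4, for every nonzero $h\in\mathbb H$,

$$
\delta\mapsto\langle\psi_\delta,h\rangle\ \text{ is analytic on }\mathbb R^k\text{ and not identically zero}\tag{1}
$$

(Stinchcombe and White [24]). Its zero set is therefore Lebesgue null. Also, if $\{\delta_j\}$ is dense in $\Delta$, then $\{\psi_{\delta_j}\}$ spans a dense subspace of $\mathbb H$.

Four strands of earlier work bear on $\rho_q(\alpha)$.

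First, Lee, Xi, and Zhang [20] document that the test of [19] is sensitive to the random draw, and they advocate using many more hidden units. Guo and Shah [13] compute the probability of non-replication in a Gaussian example and reduce it by aggregating randomized statistics. Ritzwoller and Romano [23] give an aggregation rule with a reproducibility guarantee. These papers improve particular procedures. We bound what is possible over a whole class.

Second, Janssen [17] and Escanciano [9] show that omnibus tests have appreciable local power in only a few directions. Their results concern power rather than dependence on a seed.

Third, the closest lower bound that we know is Theorem 1.4 of Goldwasser, Grossman, Mohanty, and Woodruff [12]. A linear sketch that approximates the Euclidean norm, and returns the same value with high probability on every input, must have dimension proportional to that of the input. Their proof uses the attack of Hardt and Woodruff [14], which varies the scale of Gaussian inputs on subspaces, as we also do. Their inputs are noiseless. In testing, the two researchers share the sampling noise, and this permits disagreement probabilities that tend to zero. The rates and constants below describe that effect.

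Fourth, our main tool combines two known ideas. One is to put a random subspace in isotropic position by a linear map (Tyler [25]; Barthe [3]; Forster [11]; Bennett, Carbery, Christ, and Tao [4]; Auderset, Mazza, and Ruh [2]). The other is a variance-drop inequality (Madiman and Barron [21]; Courtade [7]). We prove the versions that we need.

## 3 A Heuristic Introduction to the Bounds

Consider first the WELM test with large $m$, and let $\bar\Psi(x):=\int\Psi(x'\delta)\,d\mathbb Q(\delta)$. Against an alternative orthogonal to $\bar\Psi$, all power comes from the simulation error. Researcher $i$ then computes approximately

$$
(\zeta+\tau N_i)^2,\qquad \tau\propto\sqrt{n/m}\,\|h\|,
$$

where $\zeta\sim N(0,1)$ is common and $N_1,N_2$ are independent standard normals. Small $\tau$ gives agreement but no power. By the time the power reaches one half, the private term dominates. Increasing $m$ only changes the size of the alternative at which this happens.

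With $q$ moments, the statistics take the form

$$
|\zeta+w_i|^2=|\zeta|^2+2\zeta'w_i+|w_i|^2 .
$$

The common term $|\zeta|^2$ has standard deviation $\sqrt{2q}$, so intermediate power requires $|w_i|^2$ of order $\sqrt q$. The cross term is then of order $q^{1/4}$. If $w_1$ and $w_2$ are unrelated, the researchers disagree when the remaining terms fall within about $q^{1/4}$ of the critical value. This has probability of order $q^{-1/4}$.

The difficulty is that a well-designed law for the moments might keep $w_1$ and $w_2$ close under every alternative. Lemma 2 rules this out. For every law, there is a Gaussian distribution of alternatives under which the two researchers might as well be facing independently drawn alternatives.

## 4 Formal Bounds on Disagreement

We first pass to a Gaussian experiment. Let $Z$ be the centered Gaussian process on $\mathbb H$ with $E[Z(f)Z(g)]=\langle f,g\rangle$, independent of the seeds. We use a jointly measurable version, obtained by expanding in an orthonormal basis. For $\mu\in\mathbb H$, let

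$$
\mathcal Y(g):=\langle\mu,g\rangle+Z(g).
$$

For a random orthonormal $q$-tuple $u$, the *chi-squared rule* rejects when $|\mathcal Y(u)|^2>c$. We write $\bar p(\mu)$ and $\bar d(\mu)$ for the power and disagreement probability of a rule in this experiment. A subscript $n$ indicates the chi-squared rule with $u=u_n$.

**Lemma 1.** *Given A1 and A2, if $\|h_n\|\to0$, then $p_n(h_n)-\bar p_n(\sqrt nh_n)\to0$ and $d_n(h_n)-\bar d_n(\sqrt nh_n)\to0$.*

Next, let $\mu=W$ be a centered Gaussian vector in a finite-dimensional subspace, independent of $Z$ and the seeds. Define

$$
G:=\mathbb P(\text{reject}\mid Z),\qquad J(W):=2E[G(1-G)].
$$

Thus $J(W)$ is the probability of disagreement between two researchers who share the noise $Z$ but have independent copies of both the seed and $W$.

**Lemma 2.** *Let $V\subset\mathbb H$ have dimension $D>q$. Consider any rule that is a measurable function of the seed, of $\mathcal Y(g)$ for a $q$-tuple $g$ determined by the seed, and of the values of $\mathcal Y$ at finitely many nonrandom elements orthogonal to $V$. There is a centered Gaussian vector $W$ in $V$ with $E\|W\|^2=1$ such that*
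$$
E[\bar d(\sigma W)]\ge(1-q/D)\,J(\sigma W)\qquad\text{for every }\sigma\ge0.
$$

It remains to bound $J$. Let $\zeta\sim N(0,I_q)$, let $v$ be independent of $\zeta$ and uniform on the ball $B:=\{x\in\mathbb R^q:|x|^2\le c\}$, and put

$$
\kappa_q:=\mathbb P(\zeta+v\in B)>0.
$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$
z:=\Phi^{-1}(1-\alpha),\qquad a_*:=\frac{z+\sqrt{z^2+2}}2,\qquad K_\alpha:=\frac{2^{5/4}}{\pi}\sqrt{a_*}\,e^{-(a_*-z)^2/2}.
$$

The number $a_*$ maximizes $\sqrt a\,e^{-(a-z)^2/2}$ over $a>0$.

**Lemma 3.** *For a chi-squared rule and a centered Gaussian $W$ as above, let $p:=E[\bar p(W)]$.*

*(i) If $p=1-\kappa_q/2$, then $J(W)\ge\kappa_q/2$. Further, $\kappa_q\ge1-q/\sqrt{2\pi c}$.*

*(ii) If $q=1$, $\alpha\ge0.05$, and $p=(1+\alpha)/2$, then $J(W)\ge(1-\alpha)/2$.*

*(iii) If $p=\Phi(a_*-z)$, then $J(W)\ge(K_\alpha+o(1))q^{-1/4}$ as $q\to\infty$, uniformly over the rule and $W$.*

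Our first theorem treats a fixed number of moments.

**Theorem 1.** *Given A1,*

*(i) $\kappa_q/2\le\rho_q(\alpha)\le(1-\alpha)/2$ for every $q$; and*

*(ii) $\rho_1(\alpha)=(1-\alpha)/2$ if $\alpha\ge0.05$.*

At the 5% level, part (i) gives lower bounds of $0.33$, $0.28$, and $0.20$ for $q=2$, $3$, and $5$. The upper bound is approached by adding one random hidden unit to a nonrandom network, with an output weight whose logarithm is uniform on a long interval.

Our second theorem gives the exact return to adding moments.

**Theorem 2.** *Given A1, $\lim_{q\to\infty}q^{1/4}\rho_q(\alpha)=K_\alpha$.*

Here $K_{0.05}\approx1.01$. The bound is attained asymptotically by networks with fixed hidden weights whose output weights receive a small Gaussian perturbation.

**Remark 1:** The proofs show more. For any $V\subset\mathbb H$ of dimension $D>q$ and any test satisfying A2 and A3, there are $h_n\in V$ with $\|h_n\|\to0$ such that $\liminf_n d_n(h_n)$ is at least $1-q/D$ times the relevant bound in Lemma 3. For example, $V$ can be spanned by the projections of $D$ given hidden units.

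**Remark 2:** Lemmas 2 and 3 also hold in finite-dimensional spaces. With fixed regressors of full rank and known error variance, the Gaussian experiment on the $(n-k)$-dimensional residual space is exact. The added columns may then depend on the regressors, as principal components do. Suppose that every nonzero deviation has a nonzero projection on these columns with probability one. Then $E[\bar p(\sigma W)]$ rises continuously from $\alpha$ to one. Hence, for every $n>k+q$, some alternative has disagreement at least $1-q/(n-k)$ times the bound in Lemma 3.

Finally, we ask whether the Wald form is the obstacle. We answer this in the white noise model, that is, the Gaussian experiment with $\mu=\sqrt nh$. Until the end of this section, $p_n(h)$ and $d_n(h)$ refer to that model.

**Assumption A5 (General Rules):** *For fixed $\ell$ and $q$, the decision is a measurable function of the seed, of $\mathcal Y(f_{n1}),\dots,\mathcal Y(f_{n\ell})$ with nonrandom $f_{nj}\in\mathbb H$, and of $\mathcal Y(g_{n1}),\dots,\mathcal Y(g_{nq})$ with $g_{ni}\in\mathbb H$ determined by the seed. Further, $\limsup_n p_n(0)\le\alpha$, and A3 holds.*

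Let $\gamma_q:=E|\log F_{q,q}|$, where $F_{q,q}$ is the ratio of two independent $\chi_q^2$ variables.

**Theorem 3.** *In the white noise model, every sequence of rules satisfying A5 obeys*
$$
\liminf_{n\to\infty}\,(\log n)\sup_{h\in\mathbb H}d_n(h)\ge(1-\alpha)\gamma_q.
$$
*For every $q$, there is a sequence satisfying A5 with $\ell=1$ for which $(\log n)\sup_hd_n(h)\to(1-\alpha)\gamma_q$.*

For example, $\gamma_1\approx2.33$ is $8/\pi$ times Catalan's constant, and $\gamma_2=2\log2$. With one random moment, $\alpha=0.05$, and $n=1{,}000$, the leading term is $0.32$. The optimal rule adds a power enhancement component in the sense of Fan, Liao, and Yao [10]. Its threshold is random but common to both researchers, a device used by Impagliazzo, Lei, Pitassi, and Sorrell [16]. We offer it to establish sharpness, not for practical use.

## 5 A Model Exercise

We now return to the WELM test, with $\delta_1,\dots,\delta_m$ drawn independently from $\mathbb Q$. Let $\bar\psi$ be the projection of $\bar\Psi$ on $\mathbb H$.

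**Corollary 1.** *Given A1 and A4, let $\alpha\ge0.05$.*

*(i) For every fixed $m$, the WELM test satisfies A2 and A3, and $d^*\ge(1-\alpha)/2$.*

*(ii) If $\bar\psi\ne0$ and $m=m_n\to\infty$ at any rate, then either A3 fails or $d^*\ge(1-\alpha)/2$.*

*(iii) If $\bar\psi\neq0$ and $\alpha=0.05$, then the value of $d^*$ for fixed $m$ satisfies $\liminf_{m\to\infty}d^*\ge0.495$.*

This does not conflict with the limit theory of [6], which takes $m\to\infty$ first and proves power against alternatives not orthogonal to $\bar\Psi$. It shows that the excluded alternatives cannot be recovered without bringing the disagreement back.

The uniformity in A3 cannot be dropped when the moments change with $n$. To see this, take a nonrandom dense sequence $\{\delta_j\}$ in $\Delta$ with $\psi_{\delta_1}\ne0$, and for $n\ge3$ let

$$
g_n(x):=\sum_{j\ge1}(\log n)^{-j}\,\Psi(x'\delta_j).
$$

Then A2 holds. For $h\ne0$, let $j$ be the first index with $\langle\psi_{\delta_j},h\rangle\ne0$. Then $|\langle u_n,h\rangle|$ is of exact order $(\log n)^{1-j}$. By Lemma A2, this nonrandom chi-squared test is consistent against every fixed alternative. At each $n$, however, its moment condition holds on an entire hyperplane of alternatives.

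## 6 Conclusion

We have identified the cost in reproducibility of obtaining a consistent chi-squared test from moments drawn independently of the data. In the Gaussian linear model, the best worst-case disagreement is $(1-\alpha)/2$ for one moment and $\alpha\ge0.05$, and it is asymptotic to $K_\alpha q^{-1/4}$ for many moments. In the white noise model, arbitrary decision rules reach order $1/\log n$ and no better.

To avoid these bounds, a uniformly consistent test must leave the class studied here. It can let the number of moments grow with $n$, as in Hong and White [15], or choose the weights from the data, as in Bierens [5]. The exact value of $\rho_q(\alpha)$ remains open for fixed $q\ge2$, and for $q=1$ at levels below 5%.

## A Proofs

We begin with two preliminary lemmas.

**Lemma A1.** *Let $v=\zeta+a$, where $\zeta\sim N(0,I_q)$ is independent of $a$. Let $b$ be a random vector and $M$ a random symmetric matrix. For $0<\epsilon\le1/2$, the probability that exactly one of $(v+b)'M(v+b)$ and $|v|^2$ exceeds $c$ is at most*
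$$
\mathbb P(|b|>\epsilon)+\mathbb P(\|M-I\|>\epsilon)+\eta_q(\epsilon),
$$
*where $\eta_q(\epsilon)\to0$ as $\epsilon\to0$ and $\eta_q$ does not depend on $a$, $b$, or $M$.*

*Proof of Lemma A1:* Outside the two displayed events, the decisions can differ only if
$$
\sqrt{c/(1+\epsilon)}-\epsilon\le|v|\le\sqrt{c/(1-\epsilon)}+\epsilon .
$$
The volume of this shell tends to zero, and the density of $v$ is at most $(2\pi)^{-q/2}$. ∎

**Lemma A2.** *Suppose A1 and A2 hold.*

*(i) If $\|h_n\|$ is bounded and $\sqrt n|\langle u_n,h_n\rangle|\to\infty$ in probability, then $p_n(h_n)\to1$. In particular, A3 holds if $1/|\langle u_n,h\rangle|=O_{\mathbb P}(1)$ for every $h\neq0$.*

*(ii) If the law of $u_n=u$ does not depend on $n$, then A3 and ordinary consistency are both equivalent to $\mathbb P(\langle u,h\rangle=0)=0$ for every $h\ne0$.*

*Proof of Lemma A2:* The statistic is unchanged by nonsingular linear transformations of $g_n$ and by adding linear functions of $x$. We may therefore take $g_n=u_n$. All moment bounds below are conditional on the seed, and are uniform over seeds with $\sup_x|u_n(x)|\le C$.

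Let $\|h_n\|$ be bounded and $U_t:=\varepsilon_t+h_n(X_t)$. Since $E[X_tU_t]=0$ and $E[u_n(X_t)X_t']=0$, the least squares coefficients of $U_t$ and of $u_n(X_t)$ on $X_t$ are $O_{\mathbb P}(n^{-1/2})$. As $X_t$ is bounded,

$$
\sqrt n\,\bar s_n=\frac1{\sqrt n}\sum_tU_tu_n(X_t)+o_{\mathbb P}(1),\qquad \widehat\Omega_n=\frac1n\sum_tU_t^2u_n(X_t)u_n(X_t)'+o_{\mathbb P}(1).\tag{2}
$$

(i) By (2), $\sqrt n\bar s_n=\sqrt n\langle u_n,h_n\rangle+O_{\mathbb P}(1)$ and $\widehat\Omega_n=O_{\mathbb P}(1)$. Since $\bar s_n$ lies in the range of $\widehat\Omega_n$, we have $\mathcal W_n\ge n|\bar s_n|^2/\|\widehat\Omega_n\|\to\infty$. The last claim follows from $|\langle u_n,h_n-h\rangle|\le\|h_n-h\|$.

(ii) The stated condition implies A3 by (i), and A3 implies consistency. For fixed $h$ and a seed with $\langle u,h\rangle=0$, equation (2) and the central limit theorem give $\mathcal W_n\Rightarrow\chi^2_q$. Consistency thus requires such seeds to have probability zero. ∎

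*Proof of Lemma 1:* When $\|h_n\|\to0$, equation (2) and Chebyshev's inequality give
$$
\sqrt n\,\bar s_n=\frac1{\sqrt n}\sum_t\varepsilon_tu_n(X_t)+\langle u_n,\sqrt nh_n\rangle+o_{\mathbb P}(1),\qquad\widehat\Omega_n=I+o_{\mathbb P}(1).
$$
Stack the two researchers' functions $u_n^{(1)},u_n^{(2)}$. Let $\Lambda_n$ and $\widehat\Lambda_n$ be their population and sample Gram matrices, so that $\widehat\Lambda_n-\Lambda_n=o_{\mathbb P}(1)$.

Given the regressors and seeds, the stacked noise terms are $N(0,\widehat\Lambda_n)$. On an enlarged probability space they equal $\widehat\Lambda_n^{1/2}N$, with $N\sim N(0,I_{2q})$ independent of the regressors and seeds. The matrix square root is uniformly continuous on bounded sets, so they also equal $\Lambda_n^{1/2}N+o_{\mathbb P}(1)$. Given the seeds, $\Lambda_n^{1/2}N$ has the law of $(Z(u_n^{(1)}),Z(u_n^{(2)}))$. Now apply Lemma A1 to each researcher. ∎

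*Proof of Lemma 2:* We proceed in four steps.

*Step 1: Choosing a subspace.* For a subspace $V'\subset V$, let $r(V')$ be the rank of the random map $\mu\mapsto\langle\mu,g\rangle$ on $V'$. Among nonzero subspaces with $E[r(V')]\le(q/D)\dim V'$, choose one, $V_0$, of smallest dimension $s$. The space $V$ itself qualifies, so $V_0$ exists. Put $\lambda:=E[r(V_0)]/s\le q/D$. By minimality,

$$
E[r(V')]>\lambda\dim V'\quad\text{for every nonzero proper subspace }V'\subset V_0.\tag{3}
$$

*Step 2: Choosing a covariance.* Identify $V_0$ isometrically with $\mathbb R^s$. Let $A$ be an $r(V_0)\times s$ matrix whose rows are an orthonormal basis for the row space of this map. For positive definite $\Sigma$, let
$$
f(\Sigma):=E[\log\det(A\Sigma A')]-\lambda\log\det\Sigma,
$$
with an empty determinant equal to one. This function is continuous and scale invariant. We claim that it attains its minimum. The case $s=1$ is trivial.

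Otherwise, let $\Sigma_i$ have eigenvalues $\sigma_{i1}\ge\dots\ge\sigma_{is}=1$, with $L_i:=\log\sigma_{i1}\to\infty$. Along a subsequence, the orthonormal eigenvectors $v_{ij}$ converge to $v_j$, and $L_i^{-1}\log(\sigma_{ij}/\sigma_{i,j+1})\to\beta_j\ge0$ with $\sum_{j<s}\beta_j=1$.

Let $V_j:=\operatorname{span}(v_1,\dots,v_j)$, and let $\mathcal I$ be the set of $j$ for which $Av_j$ is not in the span of $Av_1,\dots,Av_{j-1}$. The matrix $(Av_j)_{j\in\mathcal I}$ is square and nonsingular, and $\mathcal I$ has $r(V_j)$ elements in $\{1,\dots,j\}$. By the Cauchy–Binet formula,
$$
\det(A\Sigma_iA')\ge\det\big((Av_{ij})_{j\in\mathcal I}\big)^2\prod_{j\in\mathcal I}\sigma_{ij}.
$$
Hence $\liminf_i L_i^{-1}\log\det(A\Sigma_iA')\ge\sum_{j<s}\beta_jr(V_j)$. These log determinants are nonnegative because $\Sigma_i\succeq I$. Fatou's lemma and (3) give
$$
\liminf_iL_i^{-1}f(\Sigma_i)\ge\sum_{j<s}\beta_j\{E[r(V_j)]-\lambda j\}>0.
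$$
So a minimizing sequence, normalized to have smallest eigenvalue one, is bounded. This proves the claim.

Let $\Sigma$ be a minimizer with trace one, and let $Q$ be the orthogonal projection on the row space of $A\Sigma^{1/2}$. For symmetric $M$ and small $t$,
$$
f\big(\Sigma^{1/2}(I+tM)\Sigma^{1/2}\big)-f(\Sigma)=E[\log\det(I+tQM)]-\lambda\log\det(I+tM).
$$
Differentiating at $t=0$ gives $E[Q]=\lambda I$. Put $W:=\Sigma^{1/2}N$ with $N\sim N(0,I_s)$. Given the seed, $\langle W,g\rangle$ is a function of $QN$.

*Step 3: A variance inequality.* Let $\xi(N)$ be centered and square integrable, and expand it in Hermite polynomials. Conditioning on $QN$ acts on the coefficient tensor of degree $j$ as $Q^{\otimes j}$. For $j\ge1$ we have $Q^{\otimes j}\preceq Q\otimes I^{\otimes(j-1)}$, and the latter has mean $\lambda I$. Therefore
$$
E_\omega\big\|E[\xi\mid QN]\big\|_2^2\le\lambda\|\xi\|_2^2.
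$$
Let $\phi_\omega$ be bounded functions of $QN$, and take $\xi:=E_\omega[\phi_\omega-E_N\phi_\omega]$. By the Cauchy–Schwarz inequality,
$$
\|\xi\|_2^2=E_\omega E_N\big[E[\xi\mid QN](\phi_\omega-E_N\phi_\omega)\big]\le\sqrt\lambda\,\|\xi\|_2\,\{E_\omega\operatorname{var}_N(\phi_\omega)\}^{1/2}.
$$
That is, $\operatorname{var}_N(E_\omega\phi_\omega)\le\lambda E_\omega\operatorname{var}_N(\phi_\omega)$.

*Step 4: Conclusion.* Fix $Z$. Let $\phi_\omega$ be the rejection indicator under $\mu=\sigma W$, and let $F:=E_\omega\phi_\omega$, so that $E_NF=G$. The nonrandom moments do not depend on $W$. By Step 3,
$$
\operatorname{var}_N(F)\le\lambda\operatorname{var}_{\omega,N}(\phi_\omega)=\lambda G(1-G).
$$
Hence $E_N[F(1-F)]\ge(1-\lambda)G(1-G)$. Since $E[\bar d(\sigma W)]=2E[F(1-F)]$, the result follows. ∎

*Proof of Lemma 3:* Given the seed, $\zeta:=Z(u)\sim N(0,I_q)$ and $w:=\langle W,u\rangle\sim N(0,C_\omega)$ are independent. Let $A_\omega:=\mathbb P(\zeta+w\in B\mid Z,\omega)$, so that $1-G=E_\omega A_\omega$. Suppose that for some $\kappa>0$ and every seed,

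$$
E_Z[A_\omega^2]\le(E_ZA_\omega)^2/\kappa.\tag{4}
$$

Minkowski's inequality then gives $E[(1-G)^2]\le(1-p)^2/\kappa$, and so
$$
J(W)\ge2(1-p)\{1-(1-p)/\kappa\}.
$$
At $p=1-\kappa/2$, the right side is $\kappa/2$. For (i) and (ii) it thus suffices to verify (4), which we do for a fixed seed.

(i) Anderson's inequality says that a centered Gaussian measure of a translate of a symmetric convex set is largest at the zero translate. Thus $A_\omega\le\mathbb P(w\in B)$.

We can write $|w|=RM$, with $R\sim\chi_q$ independent of $M\ge0$. Given $M>0$, the density of $|w|$ at $r$ is $r^{q-1}$ times a decreasing function. Conditional on $w\in B$, therefore, $|w|$ is stochastically smaller than $|v|$. This also holds when $M=0$. Since $\mathbb P(\zeta+x\in B)$ is a decreasing function of $|x|$, we obtain $E_ZA_\omega\ge\kappa_q\mathbb P(w\in B)$. The two inequalities give (4) with $\kappa=\kappa_q$.

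For the last claim, the points of $B$ that leave $B$ under a shift by $\zeta$ have volume at most $\int_{\partial B}(\zeta'\nu)_+$, where $\nu$ is the outward unit normal. The expectation of this integral is the surface area of $B$ divided by $\sqrt{2\pi}$. The ratio of surface area to volume is $q/\sqrt c$.

(ii) Here $c<4$. Put $r:=1/(1+C_\omega)$, $t:=\sqrt{cr}$, $y:=t^2\in(0,4)$, and $P:=2\Phi(t)-1=E_ZA_\omega$. Let $a_j$ be the normalized Hermite coefficients of $1\{|x|\le t\}$. They vanish for odd $j$, and
$$
\sum_{j\ge1}a_j^2=P(1-P),\qquad a_2^2=2t^2\varphi(t)^2.
$$
Mehler's formula gives $\operatorname{var}(A_\omega)=\sum_{j\ge1}r^ja_j^2$.

We use the power series for $\Phi$ and the fourth convergent, a lower bound, of Laplace's continued fraction ([1], 26.2.11 and 26.2.14):

$$
\frac{P}{2t\varphi(t)}\ge1+\frac y3+\frac{y^2}{15}+\frac{y^3}{105},\qquad\frac{1-P}{2t\varphi(t)}\ge\frac{y+5}{y^2+6y+3}.\tag{5}
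$$

The product of the right sides is at least $5/7$. Indeed, this is equivalent to
$$
300-170y-5y^2+12y^3+y^4\ge0,
$$
which follows from $y^4-5y^2\ge-25/4$ and $12y^3+125+125\ge75\cdot12^{1/3}y\ge170y$. Thus $a_2^2\le0.7P(1-P)$, and

$$
\frac{\operatorname{var}(A_\omega)}{P^2}\le H(t):=\frac{1-P}{P}\,r^2(0.7+0.3r^2),\qquad r=t^2/c.\tag{6}
$$

We show that $H$ increases on $(0,\sqrt c]$. Using $y/4\le r\le1$ and (5),
$$
\begin{aligned}
t\,\frac{H'(t)}{H(t)}&=4+\frac{1.2r^2}{0.7+0.3r^2}-\frac{2t\varphi(t)}{1-P}-\frac{2t\varphi(t)}{P}\\
&\ge\Big(3-y+0.075y^2+\frac2{y+5}\Big)-\frac{15}{15+5y+y^2}.
\end{aligned}
$$
Both terms in the last line decrease on $[0,4]$. On $[0,2]$, $[2,3]$, and $[3,4]$, the first is at least $1.5$, $0.9$, and $0.42$, respectively, while the second is at most $1$, $0.52$, and $0.39$. Hence $H(t)\le H(\sqrt c)=\alpha/(1-\alpha)$. This is (4) with $\kappa=1-\alpha$.

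(iii) It suffices to consider sequences with $q\to\infty$ and $J(W)\to0$. Let $\Pi_q(|x|^2):=\mathbb P(|\zeta+x|^2>c)$. Two decisions with rejection probabilities $\pi_1$ and $\pi_2$ differ with probability at least $|\pi_1-\pi_2|$. Conditioning on the two independent copies of $(\omega,W)$ in the definition of $J$, and then applying Jensen's inequality, gives
$$
J(W)\ge E\big|\Pi_q(|w|^2)-p\big|.
$$
The function $\Pi_q$ is increasing, and $\Pi_q(a\sqrt{2q})\to\Phi(a-z)$ for each $a\ge0$. Therefore $|w|^2/\sqrt{2q}\to a_*$ in probability.

Let $T(w_1,w_2)$ be the probability, over $\zeta$, that exactly one of $\zeta+w_1$ and $\zeta+w_2$ lies in $B$. By concavity,
$$
J(W)\ge2E[A_\omega(1-A_\omega)]=E[T(w_1,w_2)],
$$
where $w_1,w_2$ are independent $N(0,C_\omega)$ vectors given the seed. Each of $w_1$, $w_2$, and $(w_1-w_2)/\sqrt2$ has the law of $w$. It thus suffices to prove $\liminf q^{1/4}T(w_1,w_2)\ge K_\alpha$ for nonrandom sequences in which

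$$
|w_1|^2,\quad|w_2|^2,\quad|w_1-w_2|^2/2\quad\text{all equal }(a_*+o(1))\sqrt{2q}.\tag{7}
$$

Write $\zeta=RU$, with $R\sim\chi_q$ independent of $U$, which is uniform on the unit sphere. Put $b_i:=U'w_i$. For large $q$ we have $|w_i|^2<c$, and then $\zeta+w_i\notin B$ exactly when
$$
R>R_i:=-b_i+\sqrt{c-|w_i|^2+b_i^2}.
$$
The event $\mathcal E:=\{|b_1|,|b_2|\le q^{-1/8}\}$ has probability tending to one, since $E[b_i^2]=|w_i|^2/q=O(q^{-1/2})$. As $c=q+(z+o(1))\sqrt{2q}$, we have $R_i=\sqrt q+(z-a_*)/\sqrt2+o(1)$ uniformly on $\mathcal E$. By Stirling's formula, the density of $R-\sqrt q$ converges locally uniformly to $\pi^{-1/2}e^{-x^2}$. Hence
$$
T(w_1,w_2)\ge(1-o(1))\,\pi^{-1/2}e^{-(a_*-z)^2/2}\,E[|R_1-R_2|1_{\mathcal E}].
$$

Now $R_1-R_2$ equals $b_2-b_1$ plus an even function of $U$, and $\mathcal E$ is symmetric. Averaging over $\pm U$ gives $E[|R_1-R_2|1_{\mathcal E}]\ge E[|b_1-b_2|1_{\mathcal E}]$. The latter is $(1+o(1))|w_1-w_2|\sqrt{2/(\pi q)}$, because $E|U_1|\sim\sqrt{2/(\pi q)}$ and the contribution of $\mathcal E^c$ is at most $|w_1-w_2|\{\mathbb P(\mathcal E^c)/q\}^{1/2}$. Substituting (7) gives $(K_\alpha+o(1))q^{-1/4}$. ∎

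*Proof of Theorem 1: Lower bounds.* Fix a test satisfying A2 and A3, and a subspace $V$ of dimension $D>q$. By A3, the power tends to one uniformly on each sphere of positive radius about zero in $V$. We can therefore choose $r_n\to0$ so slowly that
$$
\inf\{p_n(h):h\in V,\ \|h\|=r_n\}\to1.
$$
By Lemma 1, and because $\bar p_n$ is nondecreasing along rays, $\bar p_n(\mu)\to1$ uniformly over $\mu\in V$ with $\|\mu\|\ge\sqrt nr_n$.

Let $W_n$ be given by Lemma 2. Its covariance has an eigenvalue of at least $1/D$, so

$$
\mathbb P(\|W_n\|\le t)\le t\sqrt D.\tag{8}
$$

The continuous function $\sigma\mapsto E[\bar p_n(\sigma W_n)]$ equals $\alpha$ at zero. By (8), its value at $\sigma=\sqrt{nr_n}$ tends to one. Each target value of $p$ in Lemma 3 lies in $(1/2,1)$, so for large $n$ it is attained at some $\sigma_n\le\sqrt{nr_n}$.

Let $b$ be the corresponding lower bound for $J$. Lemma 2 gives $E[\bar d_n(\sigma_nW_n)]\ge(1-q/D)b$. By Markov's inequality, $\mathbb P(\|\sigma_nW_n\|>\sqrt n\,r_n^{1/4})\le\sqrt{r_n}$. So there is $h_n\in V$ with $\|h_n\|\le r_n^{1/4}$ and
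$$
\bar d_n(\sqrt nh_n)\ge(1-q/D)b-\sqrt{r_n}.
$$
Lemma 1 yields $\liminf_n d_n(h_n)\ge(1-q/D)b$. Letting $D\to\infty$ gives $\rho_q(\alpha)\ge b$. Parts (i) and (ii) of Lemma 3 now give the two lower bounds.

*Upper bound.* Choose $\Psi$, $\Delta$, and $\mathbb Q$ satisfying A4. By (1), there is an orthonormal $q$-tuple $e=(e_1,\dots,e_q)'$ of finite linear combinations of the $\psi_\delta$. Draw $\delta\sim\mathbb Q$ and, independently, $S$ with $-\log S$ uniform on $[L,2L]$. Let
$$
g_1:=e_1+S\psi_\delta,\qquad g_i:=e_i\quad(i\ge2).
$$
By (1) and the continuity of the law of $S$, we have $\langle g_1,h\rangle\neq0$ almost surely for each $h\ne0$. Taking $h=e_1$ shows linear independence. So A2 holds, and A3 follows from Lemma A2. By Lemma 1, $d^*\le\sup_\mu\bar d(\mu)$.

As $L\to\infty$, the Gram matrix of $g$ tends to $I$ and $SZ(\psi_\delta)\to0$ in probability. Neither depends on $\mu$. By Lemma A1, up to a probability that vanishes uniformly in $\mu$, the rule accepts exactly when
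$$
y+S\langle\psi_\delta,\mu\rangle(1,0,\dots,0)'\in B,\qquad y:=\mathcal Y(e).
$$
If $|y|>\sqrt c+\epsilon$, this requires $S|\langle\psi_\delta,\mu\rangle|\in[|y|-\sqrt c,\,|y|+\sqrt c]$. Given $y$ and $\delta$, that event has probability at most $L^{-1}\log(1+2\sqrt c/\epsilon)$. For all other $y$, the conditional probability of disagreement is at most $1/2$. By Anderson's inequality,
$$
\limsup_{L\to\infty}\sup_\mu\bar d(\mu)\le\tfrac12\mathbb P(|\zeta|\le\sqrt c+\epsilon).
$$
The right side tends to $(1-\alpha)/2$ as $\epsilon\to0$. ∎

*Proof of Theorem 2:* The lower bound follows from the first half of the preceding proof and Lemma 3(iii).

For the upper bound, take $e$ as above, a nonrandom dense sequence $\{\delta_j\}$ in $\Delta$, any $m_n\to\infty$, and IID standard normals $N_{ij}$. For $\eta>0$, let
$$
g_{ni}:=e_i+\eta\sum_{j\le m_n}2^{-j}N_{ij}\psi_{\delta_j}.
$$
Almost surely, $g_n$ converges uniformly to the corresponding infinite sum $g_\infty$. The determinant of $(\langle g_{ni},e_l\rangle)_{i,l}$ is a polynomial in the $N_{ij}$ that equals one at the origin, so it is almost surely nonzero. For $g_\infty$, the rows of this matrix are independent Gaussian vectors, nondegenerate by (1), so the same is true. Also, $\langle g_{\infty1},h\rangle$ is normal with positive variance for each $h\neq0$. Thus A2 and A3 hold.

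We have $\langle g_n,\mu\rangle=\langle e,\mu\rangle+\tau N$, where $N\sim N(0,I_q)$ depends on the seed and $\tau\ge0$ is nonrandom. As $\eta\to0$, Lemma A1 shows, uniformly in $n$ and $\mu$, that the rule agrees with the one that accepts when $\mathcal Y(e)+\tau N\in B$. Hence $\rho_q(\alpha)$ is at most the supremum, over $\nu\in\mathbb R^q$ and $\tau\ge0$, of
$$
d(\nu,\tau):=\mathbb P\big(\text{exactly one of }\nu+\zeta+\tau N_1,\ \nu+\zeta+\tau N_2\text{ lies in }B\big).
$$

Put $s:=\sqrt{1+\tau^2}$ and $t:=\sqrt c/s$. The vectors $x_i:=(\zeta+\tau N_i)/s$ are standard normal, with correlation $\cos\vartheta=t^2/c$. We use the rotation argument of Pisier [22] and Ledoux [18]. Write $x_2=x_1\cos\vartheta+x_\perp\sin\vartheta$, with $x_\perp$ an independent standard normal vector. Along the arc from $x_1$ to $x_2$, position and velocity are independent standard normals. So for Lipschitz $F$,
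$$
E|F(x_1)-F(x_2)|\le\vartheta\sqrt{2/\pi}\,E|\nabla F(x_1)|.
$$
Let $F(x)$ fall linearly from one to zero as $|\nu/s+x|$ goes from $t$ to $t+\epsilon$. Letting $\epsilon\to0$ gives

$$
d(\nu,\tau)\le\vartheta\sqrt{2/\pi}\,f(t),\tag{9}
$$

where $f$ is the density of $|\nu/s+x_1|$.

Let $f_j$ be the $\chi_j$ density and $M_q:=\sup_{j\ge q}\max f_j$, so that $M_q\to\pi^{-1/2}$. Since $f$ is a Poisson mixture of $f_q,f_{q+2},\dots$, we have $f\le M_q$. For $t\le t_0:=\sqrt{q-1}$, put $a:=|\nu|/s$ and let $U$ be uniform on the unit sphere. Then
$$
f(t)/f_q(t)=e^{-a^2/2}E[e^{atU_1}]\le e^{-a^2/2+a^2t^2/(2q)}\le1.
$$
Also, $f_q$ has its mode at $t_0$, and $(\log f_q)''\le-2$ on $(0,t_0]$. Thus, for all $t$,
$$
f(t)\le M_q\exp\{-(t_0-t)_+^2\}.
$$

Put $x:=\sqrt c-t$ and $x_q:=\sqrt c-t_0$, so that $x_q\to z/\sqrt2$. The inequality $\cos(2\sqrt y)\le(1-y)^2$ on $[0,1]$, with $y=x/\sqrt c$, gives $\vartheta\le2\sqrt x\,c^{-1/4}$. Substituting in (9),
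$$
\rho_q(\alpha)\le2\sqrt{2/\pi}\,M_q\,c^{-1/4}\sup_{x\ge0}\sqrt x\,e^{-(x-x_q)_+^2}.
$$
The supremum tends to $2^{-1/4}\sqrt{a_*}\,e^{-(a_*-z)^2/2}$, and $c/q\to1$. The right side is therefore $(K_\alpha+o(1))q^{-1/4}$. ∎

*Proof of Theorem 3: Lower bound.* Let $D_n:=\sup_hd_n(h)$. We may restrict attention to a subsequence along which $D_n\to0$. Fix $D>q$ and a subspace $V$ of dimension $D+\ell$. For each $n$, choose a $D$-dimensional subspace of $V$ orthogonal to the $f_{nj}$, and apply Lemma 2 to obtain $W_n$. Let $G(t)$ be the conditional rejection probability given $Z$ when $\mu=e^{t/2}W_n$. Then

$$
(1-q/D)\,2E[G(t)(1-G(t))]\le D_n\quad\text{for all }t.\tag{10}
$$

We first show that $G$ cannot rise quickly. Given the seed, $\langle W_n,g_n\rangle$ has the law of $C_\omega^{1/2}RU$, with $R$ and $U$ as before. Integrating out the seed and $U$ gives $G(t)=E_R[\psi(e^tR^2)]$, for a function $0\le\psi\le1$ that depends on $Z$ but not on $t$. Therefore
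$$
G'(t)=\tfrac12E_R[\psi(e^tR^2)(R^2-q)].
$$
Either $G$ is identically zero, or it is identically one, or it takes all its values in $(0,1)$.

Let $G_0(s):=\mathbb P(e^sR^2>1)$. For a given value of $G(t)$, the displayed expectation is largest when $\psi$ is the indicator of an upper tail, by the Neyman–Pearson lemma. Hence $G'(t)\le G_0'(s)$ whenever $G(t)=G_0(s)$.

Define a continuous function $\Lambda$ on $[0,1]$ by
$$
\Lambda(G_0(s)):=\int_{-\infty}^s2G_0(1-G_0).
$$
Then $\Lambda(0)=0$. Since $G_0$ is the distribution function of $-\log R^2$, the value $\Lambda(1)$ is the mean absolute difference of two independent copies of $\log R^2$, which is $\gamma_q$. The bound on $G'$ gives $\frac d{dt}\Lambda(G(t))\le2G(t)(1-G(t))$.

Fix $\epsilon>0$, and integrate from $t_0:=2\log\epsilon$ to $t_1:=\log n$. By (10),

$$
(t_1-t_0)D_n\ge(1-q/D)\,\{E[\Lambda(G(t_1))]-E[\Lambda(G(t_0))]\}.\tag{11}
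$$

At $t_1$ the alternative is $h=W_n$. By (8) and $E\|W_n\|^2=1$, it lies in a fixed compact subset of $V\setminus\{0\}$ with probability arbitrarily close to one. So A3 gives $E[G(t_1)]\to1$, and $E[\Lambda(G(t_1))]\to\gamma_q$.

The total variation distance between the experiments with means $\mu$ and $0$ is at most $\|\mu\|$. Thus $E[G(t_0)]\le\alpha+\epsilon+o(1)$. By (10), $G(t_0)(1-G(t_0))\to0$ in mean. Since $\Lambda(x)-\gamma_qx$ is continuous and vanishes at $0$ and $1$,
$$
E[\Lambda(G(t_0))]\le\gamma_q(\alpha+\epsilon)+o(1).
$$
Substitute in (11), and let $n\to\infty$, then $\epsilon\to0$ and $D\to\infty$.

*Upper bound.* Let $e_0,e_1,\dots$ be an orthonormal basis of $\mathbb H$. Take $f_{n1}:=e_0$ and $g_i:=\sum_{j\ge1}2^{-j}N_{ij}e_j$, with IID standard normal $N_{ij}$. Let $\xi$ be the fractional part of $n\mathcal Y(e_0)$, let $z_0:=\Phi^{-1}(1-\alpha/2)$, and let $L_n:=\log n-2\log\log n$. Reject when
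$$
|\mathcal Y(e_0)|>z_0\qquad\text{or}\qquad\sum_{i=1}^q\mathcal Y(g_i)^2>(\log n)\,e^{L_n\xi}.
$$

Given $\mathcal Y$, the sum is distributed as $\mathcal B\chi_q^2$, where $\mathcal B:=\sum_{j\ge1}4^{-j}\mathcal Y(e_j)^2$ is independent of $\mathcal Y(e_0)$. The threshold lies between $\log n$ and $n/\log n$. Under the null $\mathcal B=O_{\mathbb P}(1)$, so the size tends to $\alpha$. If $h_n\to h\ne0$, then either $|\mathcal Y(e_0)|\to\infty$ or $\mathcal B/n$ has a positive limit in probability. Thus A5 holds.

On the event $|\mathcal Y(e_0)|\le z_0$, the sub-density of $\xi$ at any point is a Riemann sum, with mesh $1/n$, of
$$
x\mapsto\varphi(x-\langle\mu,e_0\rangle)\,1\{|x|\le z_0\}.
$$
This function has integral at most $1-\alpha$ and total variation less than one. The sub-density is therefore at most $1-\alpha+1/n$, for every $\mu$.

Disagreement requires this event to occur and $\xi$ to fall in a random interval determined by the two researchers' sums. The interval is independent of $\mathcal Y(e_0)$, and its length is distributed as $|\log F_{q,q}|/L_n$. Hence
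$$
\sup_hd_n(h)\le(1-\alpha+1/n)\,\gamma_q/L_n .
$$
Together with the lower bound, this completes the proof. ∎

*Proof of Corollary 1:* (i) Fix $h\neq0$. By (1), $\sum_{j\le m}\langle\psi_{\delta_j},h\rangle$ is an analytic function of $(\delta_1,\dots,\delta_m)$ that does not vanish identically on the diagonal. It is therefore almost surely nonzero. This gives A2 and, by Lemma A2, A3. Now apply Theorem 1.

(ii) The functions $\tilde g_n$ are uniformly bounded and almost surely nonzero, and $\|\tilde g_n-\bar\psi\|\to0$ in probability. So A2 holds, and Theorem 1 applies whenever A3 does.

(iii) Choose a nonzero $h$ orthogonal to $\bar\psi$. For fixed $m$ and $b>0$, Lemma 1 with $h_n=b\sqrt{m/n}\,h$ gives $d^*\ge\bar d(b\sqrt m\,h)$. The variable $\langle\psi_\delta,h\rangle$ is bounded and has mean zero, and its variance is positive by (1).

As $m\to\infty$, the law of large numbers and the central limit theorem show that the two researchers' values of $\mathcal Y(u)$ converge jointly in distribution to $(\zeta+\tau N_1,\zeta+\tau N_2)$, with $\tau$ a positive multiple of $b$. Choose $b$ so that $t:=\sqrt{c/(1+\tau^2)}=\Phi^{-1}(3/4)$. In the notation of (6), $P=1/2$ and $r<0.1185$. The limiting probability of disagreement is
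$$
\tfrac12-2\operatorname{var}(A_\omega)\ge\tfrac12-\tfrac12r^2(0.7+0.3r^2)>0.495.\qquad∎
$$
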